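# REDUNDANT ITEMS AND SUPERADDITIVITY FOR 0-1 INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

A short proof is given of Wolsey's theorem on the projection (lifting) of tight valid inequalities for 0-1 problems with nonnegative integer constraint data. All four parts follow from the fact that an item which leaves a knapsack value function unchanged still does so after other items are added. The same fact yields his theorems on superadditivity and on the master polytope and, under a sign condition on the coefficients, his theorem on the master group problem.

*Key words.* Integer programs, valid inequalities, lifting, superadditivity, dynamic programming.

## 1. Introduction

Following Gomory's work on subadditivity in the group problem [6], Wolsey [12] attached two functions $\alpha\le\beta$ to a tight valid inequality for a 0-1 problem with nonnegative integer constraint data. His main result [12, Theorem 3.2] says that they bound the coefficients of any new variables, and that they determine when those coefficients are unique. In particular, the coefficients are unique for every choice of new columns exactly when $\beta$ is superadditive. This is the origin of sequence independent lifting, later extended to mixed integer problems by Gu, Nemhauser and Savelsbergh [7] and by Atamtürk [1].

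The part usually quoted today is that a superadditive function $g\le\beta$ gives valid coefficients; see [4, Chapter 7] and [11]. That part has a one-line proof, which we do not claim to improve. It does not give the behaviour of the bounds during lifting, the freedom to raise a coefficient to $\alpha$ whatever the other coefficients may be, or the necessity of the conditions for uniqueness. For the complete theorem, the simplest earlier argument known to us is Wolsey's own.

Here the complete theorem is derived from one principle. Regard each variable as an item with a weight and a value. Then $\beta(\lambda)$ is the largest value that a new item of weight $\lambda$ can have without changing the optimum for the given right-hand side. Likewise, $\alpha(\lambda)$ is the largest value it can have without changing the optimum for *any* right-hand side. The second property persists when more items arrive. Items of value at most $\alpha$ can therefore be deleted, and the uniqueness question for many new variables becomes a question about one.

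The ingredients are classical. The recursion we use is that of dynamic programming [3], and discarding dominated items is an old device for knapsack problems [5]. The description of $\beta$ is the usual one for lifting a single variable [10]. Wolsey himself checks, within the proof of his Theorem 3.2(iii), that an item of value $\alpha(\lambda)$ leaves the value function unchanged. Our contribution is to use this property as a characterization of $\alpha$ and to obtain the rest from it.

In §2 we establish the principle and deduce the basic properties of $\alpha$ and $\beta$. In §3 we prove the main theorem. In §4 and §5 we treat the master polytope and the group problem, and in §6 we compare the argument with the original one. No outside result is used in the proofs.

## 2. Valid inequalities and redundant items

Until §5 we work with the set

$$\sum_{j=1}^n a_jx_j\le b,\qquad x_j\in\{0,1\},\tag{P}$$

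where $a_1,\dots,a_n,b$ are nonnegative integer $m$-vectors, and with an inequality

$$\sum_{j=1}^n\pi_jx_j\le\pi_0.\tag{1}$$

We suppose that (1) is valid and *tight*, that is, $\pi_0$ is the maximum of its left side over $P$. The $\pi_j$ are arbitrary real numbers.

**NOTATION 2.1.** Let $B=\{\lambda\in\mathbb Z^m\mid 0\le\lambda\le b\}$. An *item* is a pair $(\lambda,t)$ consisting of a nonnegative integer *weight* vector $\lambda$ and a real *value* $t$. Families of items are finite and may have repetitions. We write $I+J$ for the disjoint union of two families, and $w(K)$, $v(K)$ for the total weight and value of $K$.

A *packing* for $\mu\in B$ is a subfamily of weight at most $\mu$. The *value function* of $I$ is

$$G_I(\mu)=\max\{v(K)\mid K\subseteq I,\ w(K)\le\mu\},\qquad\mu\in B.$$

Adding items never decreases it.

**DEFINITION 2.2** [12]. For $\lambda\in B$,

$$\alpha_I(\lambda)=\min\{G_I(\lambda+\mu)-G_I(\mu)\mid\mu,\lambda+\mu\in B\},$$

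$$\beta_I(\lambda)=G_I(b)-G_I(b-\lambda).$$

A function $\delta$ on $B$ is *superadditive* if $\delta(\lambda)+\delta(\mu)\le\delta(\lambda+\mu)$ for all $\lambda,\mu$ with $\lambda,\mu,\lambda+\mu\in B$.

**DEFINITION 2.3.** An item $e$ is *redundant* for $I$ if $G_{I+e}=G_I$ on $B$.

**LEMMA 2.4.** *Let $e=(\lambda,t)$ with $\lambda\in B$.*

(a) *$G_{I+e}(b)=G_I(b)$ if and only if $t\le\beta_I(\lambda)$.*

(b) *$e$ is redundant for $I$ if and only if $t\le\alpha_I(\lambda)$.*

(c) *If $e$ is redundant for $I$, it is redundant for every family $I+J$.*

PROOF. Choosing first the part of a packing that lies in $J$, we have

$$G_{I+J}(\mu)=\max\{v(K)+G_I(\mu-w(K))\mid K\subseteq J,\ \mu-w(K)\in B\}.\tag{DP}$$

Thus adding $e$ increases $G_I(\mu)$ exactly when $\mu-\lambda\in B$ and $t>G_I(\mu)-G_I(\mu-\lambda)$. This is (a) and (b). The right side of (DP) depends on $I$ only through $G_I$, so $G_{I+e}=G_I$ implies $G_{I+e+J}=G_{I+J}$. This is (c). ∎

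The next result is Theorem 2.7 of [12]. Its part (ii) is not needed for the main theorem.

**THEOREM 2.5.** *For every family $I$:*

(i) *$\alpha_I\le\beta_I$ and $\alpha_I\le G_I$;*

(ii) *$\alpha_I$ is superadditive;*

(iii) *$\alpha_I=\beta_I$ if and only if $\beta_I$ is superadditive.*

PROOF. (i) Take $\mu=b-\lambda$ and $\mu=0$ in Definition 2.2, noting that $G_I(0)\ge0$.

(ii) By Lemma 2.4(b) and (c), adding both $(\lambda,\alpha_I(\lambda))$ and $(\mu,\alpha_I(\mu))$ leaves $G_I$ unchanged. This pair can replace the single item $(\lambda+\mu,\alpha_I(\lambda)+\alpha_I(\mu))$ in any packing. So that item is redundant, and Lemma 2.4(b) applies.

(iii) The substitution $\nu=b-\lambda-\mu$ in Definition 2.2 gives

$$\alpha_I(\lambda)=\min\{\beta_I(\lambda+\nu)-\beta_I(\nu)\mid\nu,\lambda+\nu\in B\}.$$

Superadditivity of $\beta_I$ is therefore the statement $\beta_I\le\alpha_I$. Now use (i). ∎

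## 3. Projection of valid inequalities

Given $d_1,\dots,d_p\in B$, let

$$Z=\Big\{(x,y)\in\{0,1\}^{n+p}\ \Big|\ \sum_{j=1}^na_jx_j+\sum_{k=1}^pd_ky_k\le b\Big\}.$$

A *projection* of (1), now usually called a lifting, is an inequality

$$\sum_{j=1}^n\pi_jx_j+\sum_{k=1}^p\gamma_ky_k\le\pi_0\tag{2}$$

that is valid for $Z$.

Let $I$ be the family of items $(a_j,\pi_j)$, and put $e_k=(d_k,\gamma_k)$. The functions belonging to $I+e_1+\dots+e_r$ are written $G_{n+r}$, $\alpha_{n+r}$, $\beta_{n+r}$. Since $\pi_0=G_n(b)$, inequality (2) is valid exactly when $G_{n+p}(b)=G_n(b)$.

As in [12], uniqueness is understood among the projections with $\gamma_k\ge\alpha_n(d_k)$ for all $k$, a normalization justified by (ii) below. Let $\Gamma$ be the set of their coefficient vectors $\gamma$.

**THEOREM 3.1** (Wolsey [12, Theorem 3.2]). *Let* (1) *be valid and tight for $P$.*

(i) *If* (2) *is valid, then on $B$, for $0\le r<p$,*

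$$\alpha_{n+r}\le\alpha_{n+r+1}\le\beta_{n+r+1}\le\beta_{n+r}.$$

(ii) *If* (2) *is valid, then $\gamma_k\le\beta_n(d_k)$ for all $k$. Moreover* (2) *stays valid when any of the coefficients with $\gamma_k<\alpha_n(d_k)$ are raised to $\alpha_n(d_k)$, the others being unchanged.*

(iii) *$\Gamma$ consists of exactly one point if and only if $\alpha_n(d_k)=\beta_n(d_k)$ for all $k$. For that point, $G_n=G_{n+1}=\dots=G_{n+p}$ on $B$.*

(iv) *$\Gamma$ consists of exactly one point for every choice of $p$ and $d_1,\dots,d_p\in B$ if and only if $\beta_n$ is superadditive.*

PROOF. Lemma 2.4(b) and (c), applied to one item at a time, give the following rule.

> Any of the items $e_k$ with $\gamma_k\le\alpha_n(d_k)$ may be deleted from $I+e_1+\dots+e_p$ without changing its value function.

(i) Redundant items remain redundant as the family grows, so $\alpha$ does not decrease, by Lemma 2.4(b). The middle inequality is Theorem 2.5(i). Finally, $G_{n+r}(b)=\pi_0$ for all $r$, while $G_{n+r}(b-\lambda)$ does not decrease with $r$. Hence $\beta$ does not increase.

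(ii) If $\gamma_k>\beta_n(d_k)$, then $e_k$ alone raises the optimum above $\pi_0$, by Lemma 2.4(a). For the second assertion, the items concerned may be deleted both before and after their values are raised. The same family remains, so $G_{n+p}$ is unchanged.

(iii) Fix $k$ and put $\gamma_l=\alpha_n(d_l)$ for all $l\ne k$. Deleting these items leaves $I+e_k$, so by Lemma 2.4(a) inequality (2) is valid exactly when $\gamma_k\le\beta_n(d_k)$. Together with (ii), this shows that

$$\{\gamma_k\mid\gamma\in\Gamma\}=[\alpha_n(d_k),\beta_n(d_k)].$$

Hence $\Gamma$ is a single point exactly when each of these intervals is. In that case every $e_k$ may be deleted, and $G_n\le G_{n+1}\le\dots\le G_{n+p}=G_n$.

(iv) By (iii), uniqueness for all choices of columns means $\alpha_n=\beta_n$ on $B$. Apply Theorem 2.5(iii). ∎

**REMARK 3.2.** Parts (iii) and (iv) also hold if equal columns are required to receive equal coefficients. Indeed, $\Gamma$ contains $(\alpha_n(d_k))_k$ and the $p$ vectors obtained from it by raising one coordinate to $\beta_n(d_k)$. Being convex, it contains the mean of those $p$ vectors. The $k$th coordinate of the mean is

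$$\alpha_n(d_k)+\frac{\beta_n(d_k)-\alpha_n(d_k)}{p},$$

which depends on $k$ only through $d_k$, and exceeds $\alpha_n(d_k)$ whenever $\beta_n(d_k)$ does.

**EXAMPLE 1** (data from [2], [12]). Take $4x_1+4x_2+4x_3+4x_4\le13$ and the inequality $x_1+x_2+x_3+x_4\le3$, so that $G_4(\mu)=\lfloor\mu/4\rfloor$. For new weights $2,3,5$, the intervals are $[0,1]$, $[0,1]$ and $\{1\}$. The proof of (iii) produces the valid vectors $\gamma=(1,0,1)$ and $\gamma=(0,1,1)$. The vector $(1,1,1)$ is not valid, because $2+3+4+4=13$.

## 4. Maximal inequalities for the master polytope

For $\lambda\in B\setminus\{0\}$, let $k(\lambda)$ be the largest integer with $k(\lambda)\lambda\le b$. The master problem [8], [12] is the instance of $P$ with exactly $k(\lambda)$ variables of each such weight $\lambda$. Consider a tight valid inequality

$$\sum_\lambda\sum_{j=1}^{k(\lambda)}\pi_\lambda^jx_\lambda^j\le\pi_0,\qquad\pi_\lambda^1\ge\dots\ge\pi_\lambda^{k(\lambda)}.\tag{3}$$

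Let $M$ be its family of items, and let $c(\lambda)=\pi_\lambda^{k(\lambda)}$ be the value of the *last* item of weight $\lambda$. The inequality is *maximal* if no coefficient on its left side can be increased without loss of validity. Since (3) is tight, this is the same as being undominated.

**THEOREM 4.1** ([12, Theorem 4.1]). *Inequality* (3) *is maximal if and only if $\beta_M$ is superadditive and $c(\lambda)\ge\alpha_M(\lambda)$ for all $\lambda\in B\setminus\{0\}$. In that case $c(\lambda)=\alpha_M(\lambda)=\beta_M(\lambda)$ for all such $\lambda$.*

PROOF. Add an item $(\lambda,t)$ with $t\ge c(\lambda)$. No packing contains all $k(\lambda)+1$ items of weight $\lambda$. So the old last item, if it is used, can be exchanged without loss for an unused item of that weight. Adding $(\lambda,t)$ thus has the same effect on the value function as raising $c(\lambda)$ to $t$.

Taking $t=c(\lambda)$, Lemma 2.4(b) and Theorem 2.5(i) give

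$$c(\lambda)\le\alpha_M(\lambda)\le\beta_M(\lambda).\tag{4}$$

By Lemma 2.4(a), $c(\lambda)$ can be increased exactly when $c(\lambda)<\beta_M(\lambda)$.

It suffices to test these last coefficients. Indeed, a coefficient cannot be increased exactly when its item lies in some optimal packing for $b$. If the last item of a given weight lies in one, then by exchange so does each item of that weight.

Hence (3) is maximal exactly when equality holds throughout (4) for every $\lambda\ne0$. As $\alpha_M(0)=\beta_M(0)=0$, Theorem 2.5(iii) completes the proof. ∎

## 5. 0-1 group problems

Now let $B$ be a finite abelian group containing $b$ and all the weights, and let the constraints defining $P$ and $Z$ be equations in $B$. A packing for $\mu$ is then a subfamily of weight exactly $\mu$. Assume that the initial family has a packing for every $\mu\in B$, so that its value function is finite. Equation (DP) still holds, and Lemma 2.4 and Theorems 2.5 and 3.1 follow with the same proofs.

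The master group problem has $k(\lambda)$ items of each weight $\lambda\in B$, where $k(\lambda)$ is now the order of $\lambda$. It satisfies the assumption just made. We keep the notation of §4.

**THEOREM 5.1** ([12, Theorem 5.5]). *Let* (3) *be valid and tight for the master group problem, and suppose that $\sum_j\pi_\lambda^j\le0$ for every $\lambda\in B$. Then* (3) *is maximal if and only if $\alpha_M=\beta_M$ and $c\ge\alpha_M$ on $B$. In that case $c=\alpha_M=\beta_M$.*

PROOF. Add $(\lambda,t)$ with $t\ge c(\lambda)$. If a packing contains all $k(\lambda)+1$ items of weight $\lambda$, remove the $k(\lambda)$ old ones. Their total weight is zero and their total value is nonpositive. Thus every $\mu$ has an optimal packing that omits an item of weight $\lambda$, and the proof of Theorem 4.1 applies. ∎

**REMARK 5.2.** In [12] the sign condition is stated for one direction and used in the proofs of both. It cannot be dropped from the "if" direction. Take $B=\mathbb Z/2\mathbb Z$, $b=1$, and the items $(0,0)$, $(1,2)$, $(1,1)$. Then $G_M(0)=3$ and $G_M(1)=2$, so $\alpha_M(1)=\beta_M(1)=-1$ and $c\ge\alpha_M=\beta_M$ on $B$. Yet $2x_1^1+x_1^2\le2$ is dominated by the valid inequality $2x_1^1+2x_1^2\le2$.

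## 6. Conclusions

The proof of the projection theorem in [12] uses three separate arguments:

- a case analysis of a difference of two maxima, to show that $\alpha$ does not decrease (Lemma 2.11 there);
- an argument about tight solutions, to raise a coefficient to $\alpha$;
- a calculation with the recursion, to show that the value function does not change.

All three are replaced here by the persistence of redundancy, which holds because (DP) involves the old items only through their value function. The same principle gives the necessity in Theorem 3.1(iii), which is not written out in [12], by identifying the exact range of each coefficient. It also replaces the calculation showing that $\alpha$ is superadditive, and the theorem on the master polytope no longer needs the two preparatory lemmas on maximality (Lemmas 2.9 and 2.10 there).
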